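# A Sharp Threshold for Expert-Guided Policy Gradient: Global Convergence Above the Expert's Regret and NP-Hardness Below

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations are often used in online reinforcement learning (RL) by adding a behavioural cloning loss, with weight $\alpha$, to the expected cost. The two terms average over different state distributions, so standard policy gradient theory does not apply to their sum. In this paper, we determine when this objective can be optimised in finite-horizon Markov decision processes with log-loss cloning. The threshold is a measure $\Delta$ of the expert's regret. For deterministic dynamics with a fixed initial state, $\Delta$ is simply the expert's cost minus the optimal cost. If $\alpha\ge\Delta$, every stationary point is a global minimiser. If $\alpha>\Delta$, gradient descent converges linearly from any initial policy, and a model-free version needs $\tilde O(1/\varepsilon)$ episodes. If $\Delta$ is replaced by any smaller multiple of itself, even approximate minimisation is NP-hard. For arbitrary stochastic dynamics, the suboptimality of stationary points decays exponentially in the ratio of $\alpha$ to the expert's largest regret, and this order is the best possible in polynomial time unless P = NP. Finally, giving the policy memory removes the threshold, and the learned cost is then within $\alpha$ of the optimum.

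## 1. Introduction

Online RL can improve on a demonstrator, but it has to explore. Behavioural cloning (BC) needs no exploration, but it copies the demonstrator's mistakes. Many practical methods therefore train one policy on a sum of the two losses. Versions of this idea appear in robot learning (Rajeswaran et al., 2018; Nair et al., 2018), offline RL (Fujimoto and Gu, 2021) and language model fine-tuning (Ouyang et al., 2022).

Manna, Naha and Adib Yaghmaie (2025) ask whether such joint training converges. They stress that the cost is averaged over the learner's states, whereas the cloning loss is averaged over the expert's. For the linear quadratic regulator (LQR), they prove linear convergence when the BC weight dominates the negative curvature of the cost on an assumed convex region. Their experiments include nonlinear systems, and they observe that the weight should reflect the quality of the expert. It remains open whether convergence holds beyond linear dynamics, how large the weight must be, and what happens when it is smaller.

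We answer these questions for finite-horizon problems with unrestricted stochastic policies and log-loss cloning. The main tool is an exact formula for the difference between the losses of two policies. Our contributions are the following.

1. We prove that every stationary point is globally optimal once $\alpha$ reaches the expert's regret $\Delta$. Above this value, exact and model-free policy gradient converge globally at polynomial cost (Theorems 1 and 2).
2. For stochastic dynamics, where $\Delta$ can grow with the horizon, we show that a weight of order $D\log(H/\varepsilon)$ gives accuracy $\varepsilon$. Here $D$ is the expert's largest regret from a single state and $H$ is the horizon (Theorem 3).
3. We prove matching NP-hardness results. In particular, the constant in $\alpha\ge\Delta$ cannot be improved by any polynomial-time algorithm unless P = NP (Theorem 4).
4. We show that policies with suitable memory have no spurious stationary points for any $\alpha>0$ (Theorem 5).

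Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 states the results, Section 6 gives an example, and Section 7 concludes. The proofs are in the appendices.

## 2. Related Work

Policy gradient converges globally for the LQR (Fazel et al., 2018) and for finite MDPs (Agarwal et al., 2021). In finite MDPs, the polynomial bounds for ordinary gradient steps, including those with a log barrier, require an exploratory initial distribution. Unregularised softmax policy gradient can take exponential time (Li et al., 2021). Adding a convex penalty does not automatically help, since it may destroy gradient dominance (Gravell et al., 2019).

**Regularisation on the learner's states.** A penalty averaged over the learner's own states preserves the Bellman equation (Geist et al., 2019). Tiapkin et al. (2024) use such a penalty to learn from demonstrations. Objectives that are convex in the occupancy measure also have benign landscapes (Zhang et al., 2020). The objective studied here belongs to neither class. To our knowledge, its computational complexity was not known.

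**Combining demonstrations and interaction.** Song et al. (2023) and Zhou et al. (2024) use offline transitions to train a critic, which is a different mechanism. Moulin et al. (2025) apply the performance difference lemma on expert data to match the expert offline. The closest work is that of Manna et al. (2025). Their squared loss is the log-loss of a Gaussian policy with fixed covariance, up to constants. Since they treat average cost and linear policies, their theorem is not a special case of ours.

**Borrowed ideas.** With zero cost, our loss difference formula expresses the concavity of the maximum causal entropy likelihood (Ziebart et al., 2010). The last step of our reduction is a concave assignment problem, as in Halperin and Karp (2005). The full-history case of Theorem 5(i) can also be seen from the sequence form (von Stengel, 1996). Carrying a relative weight as a state variable is a device from recursive contracts (Marcet and Marimon, 2019). Gan and Mandal (2026) find a computational benefit of memory in a different, constrained problem.

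## 3. Preliminaries

### 3.1 Notation

Time steps carry the subscript $k$ and iterations carry the superscript $t$. Functions of state–action pairs are treated as vectors, with inner product $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|_1$ and $\|\cdot\|_2$. Logarithms are natural.

### 3.2 Markov Decision Processes

We consider a finite Markov decision process (MDP) with horizon $H$, transition kernel $P$, initial distribution $\nu_0$ and $n$ state–action pairs. The state includes the time step, and every state is reachable. A trajectory $\tau=(x_0,u_0,\dots,x_{H-1},u_{H-1})$ is *feasible* if some policy generates it with positive probability. The stage costs $c(x,u)$ are nonnegative and sum to at most one on every feasible trajectory.

Policies are Markov unless stated otherwise. For a policy $\pi$, let $J(\pi)$ be its expected total cost, and let $\rho_\pi(x)$ and $\rho_\pi(x,u)$ be its visitation probabilities. Let $V^\pi$ and $Q^\pi$ be its cost-to-go functions, which are zero after the last step, and put $A^\pi=Q^\pi-V^\pi\in[-1,1]$. The optimal values are $V^*$, $Q^*$ and $J^*$. The *cumulative advantage* is

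$$S^\pi(\tau)=\sum_{k=0}^{H-1}A^\pi(x_k,u_k).$$

The performance difference lemma (Kakade and Langford, 2002) states that, for every possibly history-dependent $\pi'$,

$$J(\pi')-J(\pi)=\mathbb E_{\pi'}[S^\pi]. \tag{1}$$

It also holds from any starting state and for any real stage cost.

### 3.3 Behavioural Cloning

Demonstrations come from an arbitrary, possibly history-dependent expert with visitation probabilities $\rho_{\rm e}$. The Markov policy $\pi_{\rm e}(u|x)=\rho_{\rm e}(x,u)/\rho_{\rm e}(x)$ has the same visitation probabilities. We write $V^{\rm e}$ for its value function and $\mathbb E_{\rm e}$ for expectation under it. The cloning loss is

$$\mathcal R(\pi)=-\sum_{x,u}\rho_{\rm e}(x,u)\log\pi(u|x).$$

## 4. Expert-Guided Policy Gradient

### 4.1 Problem Setup

We use softmax policies $\pi_\varphi(u|x)\propto e^{\varphi(x,u)}$, which are exactly the strictly positive Markov policies. For $\alpha>0$, the training objective is

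$$\mathcal L(\varphi)=J(\pi_\varphi)+\alpha\,\mathcal R(\pi_\varphi),\qquad \mathcal L^*=\inf_\varphi\mathcal L(\varphi).$$

We also write $\mathcal L(\pi)$. By the policy gradient theorem, $g=\nabla\mathcal L(\varphi)$ has entries

$$g(x,u)=\rho_\pi(x,u)A^\pi(x,u)+\alpha\big(\rho_{\rm e}(x)\pi(u|x)-\rho_{\rm e}(x,u)\big). \tag{2}$$

A *stationary point* is a policy with $g=0$.

### 4.2 Training

The exact update is $\varphi^{t+1}=\varphi^t-\eta\nabla\mathcal L(\varphi^t)$. The model-free update draws one online episode and one fresh demonstration $(x_k^{\rm e},u_k^{\rm e})_k$, and replaces the gradient by its unbiased estimate

$$\hat g=\Big(\sum_k c(x_k,u_k)\Big)\sum_k\nabla\log\pi_\varphi(u_k|x_k)-\alpha\sum_k\nabla\log\pi_\varphi(u^{\rm e}_k|x^{\rm e}_k). \tag{3}$$

It needs neither costs on the demonstrations nor resets to expert states.

## 5. Theoretical Analysis

### 5.1 Expert Data Assumption and Expert Regret

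**Assumption 1 (Data coverage).** There is $\sigma>0$ such that $\rho_{\rm e}(x,u)\ge\sigma$ for all pairs $(x,u)$.

The constant $\sigma$ affects convergence rates but not the threshold. Define the expert's regret from a state by $d_{\rm e}(x)=V^{\rm e}(x)-V^*(x)$, and put

$$D=\max_x d_{\rm e}(x),\qquad \Delta=\max_{\tau\text{ feasible}}\Big[d_{\rm e}(x_0)+\sum_{k=1}^{H-1}\big(1-P(x_k|x_{k-1},u_{k-1})\big)\,d_{\rm e}(x_k)\Big].$$

Thus $\Delta$ counts the regret at the start and again after each random transition, and $\Delta\le HD$. For deterministic transitions, $\Delta=\max_{x_0}d_{\rm e}(x_0)$. If the initial state is also fixed, then $\Delta=J(\pi_{\rm e})-J^*$.

### 5.2 An Exact Loss Difference Formula

Fix a softmax policy $\pi$ with gradient $g$, and write $S=S^\pi$. For a function $f$ of state–action pairs, let $Q_f$ be the $Q$-function of $\pi$ with stage cost $f$. Define

$$F(\tau)=\sum_k f(x_k,u_k),\qquad G(\tau)=\sum_k\frac{g(x_k,u_k)}{\rho_\pi(x_k,u_k)}.$$

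**Lemma 1 (Loss difference).** For every $f$, we have $\langle g,Q_f\rangle=\mathbb E_\pi[GF]$ and

$$\alpha\,\mathbb E_{\rm e}[F]=\mathbb E_\pi[(\alpha+S)F]-\langle g,Q_f\rangle. \tag{4}$$

If $\pi'$ is another softmax policy and $f=\log(\pi'/\pi)$, then

$$\mathcal L(\pi')-\mathcal L(\pi)=\mathbb E_\pi[GF]+\mathbb E_\pi\big[(\alpha+S)(e^F-1-F)\big]. \tag{5}$$

Assumption 1 is not needed for these identities.

*Proof.* See Appendix A.

At a stationary point, (4) says that weighting the learner's trajectories by $1+S/\alpha$ reproduces the expert's visitation probabilities. By (5), the point is globally optimal whenever these weights are nonnegative. The next lemma controls them.

**Lemma 2 (Policies with small gradient).** Under Assumption 1:

- (i) $V^\pi\le V^{\rm e}+H\|g\|_1/(\alpha\sigma)$ at every state;
- (ii) $S\ge-\Delta-H^2\|g\|_1/(\alpha\sigma)$ on every feasible trajectory;
- (iii) if $\|g\|_1\le\alpha\sigma/2$, then $\rho_\pi(x,u)\ge\kappa:=\dfrac{\alpha\sigma}{2(\alpha+H)}$ for all $(x,u)$.

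*Proof.* See Appendix B.

### 5.3 Convergence Analysis

For $s\in(0,\alpha]$ and $\gamma>0$, set

$$L=1+\alpha,\qquad r=\frac{s\alpha\sigma}{4H^2(1+\alpha)},\qquad \mu(\gamma)=\frac12\min\Big\{r,\frac{r^2}{n\gamma}\Big\}.$$

**Theorem 1 (Global optimality and gradient dominance).** Under Assumption 1, $\mathcal L$ attains its minimum, and the following hold.

- (i) For every $\alpha>0$, every stationary point satisfies $V^\pi\le V^{\rm e}$ and $J(\pi)=J(\pi_{\rm e})-\mathbb E_\pi[S^2]/\alpha$.
- (ii) If $\alpha\ge\Delta$, every stationary point is a global minimiser.
- (iii) If $s:=\alpha-\Delta>0$, exactly one policy is a stationary point. Moreover, whenever $\mathcal L(\varphi)-\mathcal L^*\le\gamma$,

$$\mathcal L(\varphi)-\mathcal L^*\le\frac{\|\nabla\mathcal L(\varphi)\|_2^2}{2\mu(\gamma)}. \tag{6}$$

*Proof.* See Appendix C.

**Theorem 2 (Linear and model-free convergence).** Assume the hypotheses of Theorem 1(iii). Let $\varphi^0$ be arbitrary, and let $\gamma_0\ge\max\{1,\mathcal L(\varphi^0)-\mathcal L^*\}$.

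- (i) For $0<\eta\le1/L$, the exact iterates satisfy
$$\mathcal L(\varphi^t)-\mathcal L^*\le\big(1-\eta\mu(\gamma_0)\big)^t\gamma_0.$$
If the initial policy is $\pi_{\rm e}$, every iterate also has cost at most $J(\pi_{\rm e})$.
- (ii) Let $\varepsilon,\delta\in(0,1)$, $\mu=\mu(4\gamma_0/\delta)$ and $\ell=\log(4\gamma_0/(\varepsilon\delta))$. Run the model-free update for $T$ steps with step size $\eta$, where
$$\eta=\frac{\mu\varepsilon\delta}{2HL^3\ell},\qquad T=\Big\lceil\frac{HL^3\ell^2}{\mu^2\varepsilon\delta}\Big\rceil.$$
Then $\mathcal L(\varphi^T)-\mathcal L^*\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* See Appendix D.

When every transition is random, $\Delta$ can be close to $HD$. However, trajectories with very negative cumulative advantage are then exponentially rare, so a much smaller weight gives approximate optimality.

**Theorem 3 (Stochastic dynamics).** Let Assumption 1 hold, with $D>0$ and $\beta:=\alpha/D\ge4$. Every policy with $\|g\|_1\le\alpha\sigma D/(2H)$ satisfies

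$$\mathcal L(\pi)-\mathcal L^*\le 8H\beta e^{-\beta/8}+\frac{H\beta\|g\|_2}{2\sqrt\kappa}.$$

Consequently, exact gradient descent with $\eta=1/L$ reaches accuracy $8H\beta e^{-\beta/8}+\varepsilon$ from any initial policy. The number of steps is polynomial in $n,H,\gamma_0,\beta,1/D,1/\sigma$ and $1/\varepsilon$.

*Proof.* See Appendix E.

**Remark 1 (Continuous nonlinear systems).** The statements about exact stationary points do not use finiteness. On Borel spaces, take $\pi_\varphi(du|x)\propto e^{\varphi(x,u)}\pi_{\rm e}(du|x)$ with $\varphi$ bounded and measurable, and measure densities relative to $\pi_{\rm e}$. Call $\varphi$ stationary if the derivative vanishes in every bounded direction. Read extrema as essential extrema and $P(x'|x,u)$ as the mass of an atom.

The direction $Q_f$ gives (4) with zero gradient term. The directions $\mathbf 1_E(x)A^\pi(x,u)$, for Borel sets $E$, give $V^\pi\le V^{\rm e}$ almost everywhere. These are the only consequences of stationarity used for Theorem 1(ii) and for Theorem 3 with $g=0$, so both carry over. In particular, for any deterministic system $x_{k+1}=\Phi(x_k,u_k)$, stationary points are globally optimal once $\alpha$ reaches the expert's largest regret over initial states.

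### 5.4 Hardness Below the Threshold

An instance is given by $\alpha$ and rational tables for $P$, $c$, $\nu_0$ and $\pi_{\rm e}$. The lower bound therefore holds even when the model and the expert are known.

**Theorem 4 (NP-hardness).**

- (i) For every $H\ge2$ and $\varepsilon\in(0,1)$, there is $c_0>0$ such that approximating $\mathcal L^*$ within $c_0$ is NP-hard on instances of horizon $H$ with $\alpha\ge(1-\varepsilon)\Delta$. For $H=2$, this holds with deterministic transitions and a random initial state.
- (ii) There is an absolute constant $C$ such that, for every $\beta\ge1$, approximating $\mathcal L^*$ within $e^{-C\beta}$ is NP-hard on instances with $\alpha\ge\beta D$ and $H=\lceil4\beta\rceil+1$.

In each of these families, $\alpha$ is constant and Assumption 1 holds with $1/\sigma=O(n)$.

*Proof.* See Appendix F.

**Remark 2 (Choice of the weight).** With $\alpha=1.01\Delta$, gradient descent converges linearly with a polynomial condition number. Under the promise $\alpha\ge0.99\Delta$, no polynomial-time method achieves a certain constant accuracy unless P = NP. Part (ii) shows that Theorem 3 is optimal in the same sense, up to the constant in the exponent and the polynomial prefactor.

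### 5.5 Policies with Memory

The hard instances merge trajectories with different cumulative advantages into one state. We say that an MDP has *advantage recall* if, for every $\pi$, the value $S^\pi(\tau)$ is determined by the last pair $(x_{H-1},u_{H-1})$. This holds in two important cases.

- The state is the whole history. This covers history-dependent policies in any MDP.
- Transitions are deterministic, and the state records $x_0$ and the cost paid so far. Here $S^\pi=\sum_kc(x_k,u_k)-V^\pi(x_0)$.

In particular, a deterministic task with a fixed start and only a terminal cost needs no extra memory.

**Theorem 5 (Memory removes the threshold).** Let $\alpha>0$ be arbitrary.

- (i) Under advantage recall and Assumption 1, the conclusions of Theorems 1(iii) and 2 hold with $s=\alpha\sigma$. The minimiser satisfies $J(\pi)\le J^*+\alpha$.
- (ii) Under advantage recall alone, let $\pi'$ be any policy with $\rho_{\pi'}(x,u)\le C\rho_{\rm e}(x,u)$ at the last step. Then every softmax policy satisfies
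$$J(\pi)\le J(\pi')+\alpha+CH\|g\|_1/\alpha.$$
- (iii) In any MDP with a Markov expert satisfying Assumption 1, the history-dependent minimiser of $\mathcal L$ depends only on the current state and the scalar
$$w_k=\prod_{j<k}\frac{\pi(u_j\mid x_0,u_0,\dots,x_j)}{\pi_{\rm e}(u_j|x_j)}.$$
Given the model, an $\varepsilon$-minimiser over history-dependent policies can be computed in time polynomial in the input size, $\alpha$ and $1/\varepsilon$.

*Proof.* See Appendix G.

Part (ii) applies when the data mix several demonstrators and a fraction $1/C$ comes from $\pi'$. A policy with small gradient then competes with the best of them, without being told which one it is. For full histories, $n$ and $1/\sigma$ can be exponential in $H$. The algorithm in part (iii) avoids this growth.

## 6. Example

Below the threshold, local minimisers can also be poor in terms of the control cost. Take $H=2$ and a fixed initial state with three actions.

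| Action | Cost | Next state | Expert probability |
|---|---|---|---|
| safe | $1/32$ | cost-free sink | $29/50$ |
| cheap | $0$ | $y$ | $1/50$ |
| dear | $3/4$ | $y$ | $20/50$ |

At $y$, two actions cost $0$ and $1/4$, and the expert chooses uniformly. Thus $J^*=0$. Let $p_1$ and $p_2$ be the learner's probabilities of *cheap* and *dear*, and let $q$ be its probability of the costly action at $y$. Then

$$32J=1+p_1(8q-1)+p_2(8q+23).$$

For $q\in[1/4,3/4]$, the best $p_1,p_2$ are $O(\alpha)$. Minimising over them gives, uniformly in $q$, a constant depending on $\alpha$ plus $\alpha\phi(q)/50+O(\alpha^2)$, where

$$\phi(q)=\log(8q-1)+20\log(8q+23)-\tfrac{21}{2}\log\big(q(1-q)\big).$$

Direct evaluation gives $\phi(3/4)>\phi(1/4)>\phi(1/2)+0.38$. Hence, for all small $\alpha$, there is a local minimiser with $q\in(1/4,3/4)$ and $J>1/32$. If the policy at $y$ also sees the cost already paid, Theorem 5 gives a unique stationary point, with $J\le\alpha$.

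## 7. Conclusion

We have located the computational threshold for policy optimisation with a cloning loss on expert states. Gradient methods converge globally when the weight exceeds the expert's regret, and the problem is NP-hard at every smaller multiple of that regret. Policies with memory avoid this obstruction at every weight. Our results concern finite horizons, unrestricted logits and Monte Carlo gradients. Restricted policy classes, bootstrapped critics and the average-cost setting remain open.

## Appendix A. Proof of Lemma 1

Let $\mathcal F_k$ be generated by $(x_0,u_0,\dots,x_k)$. By (2), $\sum_ug(x,u)=0$. Hence, under $\pi$, the $k$th terms of both $S$ and $G$ have mean zero given $\mathcal F_k$. They are therefore orthogonal to the terms of $F$ before time $k$. Conditioning the remaining terms on $(x_k,u_k)$ gives

$$\mathbb E_\pi[GF]=\langle g,Q_f\rangle,\qquad \mathbb E_\pi[SF]=\sum_{x,u}\rho_\pi A^\pi Q_f.$$

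Orthogonality also gives

$$\mathbb E_\pi[G^2]=\sum_{x,u}g^2/\rho_\pi,\qquad \mathbb E_\pi[S^2]=\sum_{x,u}\rho_\pi(A^\pi)^2. \tag{7}$$

By (1) with stage cost $f$,

$$\sum_{x,u}\big(\rho_{\rm e}(x,u)-\rho_{\rm e}(x)\pi(u|x)\big)Q_f(x,u)=\mathbb E_{\rm e}[F]-\mathbb E_\pi[F].$$

Taking the inner product of (2) with $Q_f$ now proves (4).

For $f=\log(\pi'/\pi)$, the trajectory likelihood ratio is $e^F$. By (1) and (4),

$$\mathcal L(\pi')-\mathcal L(\pi)=\mathbb E_{\pi'}[S]-\alpha\mathbb E_{\rm e}[F]=\mathbb E_\pi\big[e^FS-(\alpha+S)F+GF\big]. \tag{8}$$

Adding $\mathbb E_\pi[\alpha(e^F-1)-S]=0$ gives (5). ∎

## Appendix B. Proof of Lemma 2

(i) Multiply (2) by $A^\pi(x,u)$ and sum over $u$. This gives

$$\alpha\rho_{\rm e}(x)\sum_u\pi_{\rm e}(u|x)A^\pi(x,u)=\sum_u\rho_\pi(x,u)A^\pi(x,u)^2-\sum_ug(x,u)A^\pi(x,u). \tag{9}$$

Thus $\sum_u\pi_{\rm e}(u|x)A^\pi(x,u)\ge-\|g\|_1/(\alpha\sigma)$ at every state. Apply (1) with $\pi'=\pi_{\rm e}$ from the given state.

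(ii) Put $d=V^\pi-V^*\ge0$, and write $Pd(x,u)=\sum_{x'}P(x'|x,u)d(x')$. For every successor $x'$,

$$A^\pi(x,u)=Q^*(x,u)-V^*(x)+Pd(x,u)-d(x)\ge P(x'|x,u)d(x')-d(x).$$

Summing along a feasible trajectory yields

$$S\ge-d(x_0)-\sum_{k=1}^{H-1}\big(1-P(x_k|x_{k-1},u_{k-1})\big)d(x_k).$$

By (i), $d\le d_{\rm e}+H\|g\|_1/(\alpha\sigma)$, and the claim follows.

(iii) Apply (4) to the indicator of $(x,u)$. Since $0\le Q_f\le1$ and $S\le H$, we get $\alpha\rho_{\rm e}(x,u)\le(\alpha+H)\rho_\pi(x,u)+\|g\|_1$. ∎

## Appendix C. Proof of Theorem 1

We have $\mathcal L(\pi)\ge-\alpha\sigma\log\pi(u|x)$ for every pair. Sublevel sets are therefore compact subsets of the positive policies, and the minimum is attained.

For (i), set $g=0$ in Lemma 2(i). Then sum (9) over $x$ and use (1) and (7).

For (ii), Lemma 2(ii) gives $\alpha+S\ge\alpha-\Delta\ge0$ at a stationary point. Since $G=0$ and $e^F-1-F\ge0$, formula (5) gives $\mathcal L(\pi')\ge\mathcal L(\pi)$ for all $\pi'$.

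For (iii), the definition of $r$ and $s\le\alpha$ imply

$$r\le\min\Big\{\frac{\alpha\sigma}2,\ \frac{s\alpha\sigma}{2H^2},\ \frac{s\kappa}2\Big\}.$$

Lemma 2(ii) therefore shows that

$$\|g\|_1\le r\quad\Longrightarrow\quad\alpha+S\ge s/2\ \text{ on every feasible trajectory}. \tag{10}$$

At a stationary point, (5) and (10) give $\mathcal L(\pi')>\mathcal L(\pi)$ unless $F\equiv0$. In that case the trajectory laws coincide, so $\pi'=\pi$. This proves uniqueness.

Suppose next that $\|g\|_1\le r$. Lemma 2(iii) gives $\rho_\pi\ge\kappa$, so $|G|\le r/\kappa\le s/2$. For $y\ge-1$, Fenchel's inequality gives

$$e^F-1-F\ge yF-\big[(1+y)\log(1+y)-y\big]\ge yF-y^2.$$

Use (10) in (5), and then take $y=-2G/s$. By (7),

$$\mathcal L(\pi)-\mathcal L^*\le\frac2s\,\mathbb E_\pi[G^2]\le\frac{2\|g\|_2^2}{s\kappa}\le\frac{\|g\|_2^2}{r}.$$

If instead $\|g\|_1>r$, then $\|g\|_2^2\ge r^2/n$, and $\mathcal L(\pi)-\mathcal L^*\le\gamma\le n\gamma\|g\|_2^2/r^2$. The two cases prove (6). ∎

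## Appendix D. Proof of Theorem 2

*Step 1 (smoothness).* Fix a direction $\xi$, and let $v(x)$ be the variance of $\xi(x,u)$ under $\pi(\cdot|x)$. Put

$$Z=\sum_k\langle\xi,\nabla\log\pi(u_k|x_k)\rangle,\qquad U=\sum_kv(x_k).$$

The second derivative of $J$ in this direction is $\mathbb E_\pi[(\sum_kc(x_k,u_k))(Z^2-U)]$. The total cost lies in $[0,1]$, and

$$\mathbb E_\pi[Z^2]=\mathbb E_\pi[U]=\sum_x\rho_\pi(x)v(x)\le\|\xi\|_2^2.$$

So this derivative has absolute value at most $\|\xi\|_2^2$. The second derivative of $\mathcal R$ is $\sum_x\rho_{\rm e}(x)v(x)\in[0,\|\xi\|_2^2]$. Hence $\mathcal L$ is $L$-smooth for every $\alpha>0$.

*Step 2 (exact updates).* Smoothness gives

$$\mathcal L(\varphi^{t+1})\le\mathcal L(\varphi^t)-\tfrac\eta2\|\nabla\mathcal L(\varphi^t)\|_2^2. \tag{11}$$

The iterates stay in the initial sublevel set, and (6) gives the rate. If the initial policy is $\pi_{\rm e}$, then $\mathcal L(\varphi^t)\le\mathcal L(\pi_{\rm e})$. Since $\pi_{\rm e}$ minimises $\mathcal R$, the cost bound follows.

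*Step 3 (model-free updates).* Each score in (3) has norm at most $\sqrt2$, and scores at different times have disjoint supports. Thus $\|\hat g\|_2^2\le2HL^2$. Put $M=HL^3$ and $e^t=\mathcal L(\varphi^t)-\mathcal L^*$. Then

$$\mathbb E[e^{t+1}\mid\varphi^0,\dots,\varphi^t]\le e^t-\eta\|\nabla\mathcal L(\varphi^t)\|_2^2+\eta^2M.$$

The parameter choices give $T=\lceil\ell/(2\mu\eta)\rceil$, $2\mu\eta\le1$ and $\eta^2MT\le1$. Let $\zeta$ be the first $t$ with $e^t>4\gamma_0/\delta$. Then $\mathbb E[e^{\min\{T,\zeta\}}]\le2\gamma_0$, so $\Pr(\zeta\le T)\le\delta/2$.

Before time $\zeta$, inequality (6) applies. Iterating gives

$$\mathbb E\big[e^T\mathbf 1\{\zeta>T\}\big]\le(1-2\mu\eta)^T\gamma_0+\frac{\eta M}{2\mu}\le\frac{\varepsilon\delta}2.$$

Markov's inequality completes the proof. ∎

## Appendix E. Proof of Theorem 3

Put $b=2D\le2$. Lemma 2 gives $V^\pi-V^*\le b$ and $\rho_\pi\ge\kappa$. In particular, $A^\pi\ge-b$. Write $S_k=\sum_{j<k}A^\pi(x_j,u_j)$ for $0\le k\le H$.

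*Step 1 (lower tail).* Define

$$d(x)=\frac{V^\pi(x)-V^*(x)}b\in[0,1],\qquad q(x,u)=\frac{Q^\pi(x,u)-V^*(x)}b.$$

Then $q\ge Pd\ge0$, $\sum_u\pi(u|x)q(x,u)=d(x)$ and $A^\pi=b(q-d)$.

The function $\psi(q)=(1+q)e^{-q/2}$ is concave on $[0,1]$ and has its maximum at $q=1$. So $\psi(\min\{q,1\})$ is a concave majorant of $\psi$ on $[0,\infty)$. Set $Y_k=(1+d(x_k))e^{-S_k/(2b)}$. Jensen's inequality gives

$$\mathbb E_\pi[Y_{k+1}\mid\mathcal F_k]\le e^{-S_k/(2b)}e^{d(x_k)/2}\sum_u\pi(u|x_k)\psi(q(x_k,u))\le Y_k.$$

Let $\zeta$ be the first $k$ with $S_k<-(\alpha-2b)$, and let $E=\{\zeta\le H\}$. Since $Y_0\le2$, the maximal inequality for nonnegative supermartingales yields

$$p:=\Pr\nolimits_\pi(E)\le2e^{-(\alpha-2b)/(2b)}\le6e^{-\beta/4}.$$

*Step 2 (truncation).* Put $\bar S=S_\zeta-b$ on $E$ and $\bar S=S$ otherwise. Since $\alpha\ge2b$ and $A^\pi\ge-b$, we have $\alpha+\bar S\ge0$. For every softmax $\pi'$, on $E$,

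$$\mathbb E_{\pi'}[S-S_\zeta\mid\mathcal F_\zeta]=V^{\pi'}(x_\zeta)-V^\pi(x_\zeta)\ge-b.$$

Hence $\mathbb E_{\pi'}[S]\ge\mathbb E_{\pi'}[\bar S]$. Substituting this into (8) and rearranging gives

$$\mathcal L(\pi')-\mathcal L(\pi)\ge\mathbb E_\pi\big[(\alpha+\bar S)(e^F-1-F)\big]+\mathbb E_\pi[\bar S]+\mathbb E_\pi\big[(G+\bar S-S)F\big]. \tag{12}$$

The first term is nonnegative. By optional stopping, the second equals $-bp$.

Under $\pi$, the realised cost from time $k$ onwards, minus $V^\pi(x_k)$, equals

$$(S-S_k)+\sum_{j\ge k}\big(V^\pi(x_{j+1})-PV^\pi(x_j,u_j)\big).$$

All increments in this expression are orthogonal, and the realised cost lies in $[0,1]$. Therefore $\mathbb E_\pi[(S-S_k)^2\mid\mathcal F_k]\le1/4$, and

$$\mathbb E_\pi[(\bar S-S)^2]\le p(b^2+1/4)\le26e^{-\beta/4}.$$

*Step 3 (comparator).* Let $\pi^\circ$ be any softmax policy, and take $\pi'=(1-\theta)\pi^\circ+\theta\pi$ at each state, with $\theta=e^{-\beta/4}$. Coupling gives $J(\pi')\le J(\pi^\circ)+H\theta$, and $-\log(1-\theta)\le2\theta$. Since $\alpha\le\beta$,

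$$\mathcal L(\pi')\le\mathcal L(\pi^\circ)+H(1+2\beta)\theta.$$

Also, $F\ge-H\beta/4$, and $\Pr_\pi(F>z)\le e^{-z}$ because $\mathbb E_\pi[e^F]=1$. Thus $\mathbb E_\pi[F^2]\le H^2\beta^2/16+2\le H^2\beta^2/4$. Applying Cauchy–Schwarz and (7) in (12) gives

$$\mathcal L(\pi)-\mathcal L(\pi^\circ)\le\big(H(1+2\beta)+12\big)e^{-\beta/4}+\frac{H\beta}2\Big(\sqrt{26}\,e^{-\beta/8}+\frac{\|g\|_2}{\sqrt\kappa}\Big).$$

For $\beta\ge4$, this implies the stated bound.

Finally, (11) shows that one of the first $t$ iterates has $\|g\|_2^2\le2L\gamma_0/t$, and that the loss never increases. This proves the claim about gradient descent. ∎

## Appendix F. Proof of Theorem 4

We use the gap theorem for bounded three-dimensional matching (Petrank, 1994). There are constants $B\ge1$ and $\xi\in(0,1)$ with the following property. Given $N$ elements and a family $\mathcal T$ of triples, with every element in between one and $B$ triples, it is NP-hard to distinguish two cases:

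- **Yes:** some subfamily partitions the elements.
- **No:** every disjoint subfamily covers at most $(1-\xi)N$ elements.

Fix an integer $m\ge1$ and a rational $p\in(0,1/2]$. Put

$$a=(1-p)^2,\qquad\alpha=ma,\qquad\theta=\frac p{1-p+p^2},\qquad\bar z=p^m\theta^{m-1}\in[p^{2m},p^m].$$

To *end* an episode means to follow forced, cost-free steps until the horizon.

*Step 1 (a chain at the threshold).* Consider states $k=0,\dots,m-1$, starting at $0$. The action *stop* costs $1$ and ends the episode. For $k<m-1$, the action *go* is free, moves to $k+1$ with probability $\theta$, and otherwise ends the episode. At $k=m-1$, *go* costs $p$ and completes the chain. The expert chooses *go* with probability $p(m-k-1)/(m-k)$.

Let $\bar\pi$ choose *go* with probability $p$ everywhere. By backward induction, its value at each chain state is $1-p+p^2$. The advantages of *go* and *stop* are $-a$ and $p(1-p)$. Moreover, $\rho_{\rm e}(k)/\rho_{\bar\pi}(k)=(m-k)/m$. Hence (2) gives

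$$g(k,\text{go})=\rho_{\bar\pi}(k)\Big[-pa+\alpha\,\frac{m-k}m\cdot\frac p{m-k}\Big]=0,$$

so $\bar\pi$ is a stationary point. The weight $\alpha+S$ is zero on the completing trajectory and at least $a$ on every other trajectory.

Consider a positive policy that completes the chain with probability $z$. We have $e^F-1-F\ge(e^{F/2}-1)^2$. By (5) and the reverse triangle inequality, the loss of this policy exceeds that of $\bar\pi$ by at least

$$a\big(\sqrt{1-z}-\sqrt{1-\bar z}\big)^2\ge\tfrac a4(z-\bar z)^2. \tag{13}$$

*Step 2 (the instance).* Choose a rational $\lambda>0$ such that $\omega:=\lambda^2/(2\alpha)$ lies in $[\omega_0/4,\omega_0]$, where $\omega_0=a\xi\bar z^2/(1200B)$. Then $\lambda^2\le mp^{2m}/600\le p^2$.

Make one copy of the chain for each element $i$. Replace its last *go* by one action for each triple $j\ni i$. That action costs $p-\lambda$ and leads to a state $j$, which is shared between chains. At $j$, two actions cost $0$ and $2\lambda$, and the expert chooses uniformly.

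For each $j$, add an initial state that reaches $j$ by $m$ forced, free steps. Let $\nu_0$ be uniform on the $N_0=N+|\mathcal T|\le2BN$ initial states. Then $H=m+1$, total costs lie in $[0,1]$, $D\le1$ and $\Delta\le m$.

Write $\mathcal L_0$ for the resulting objective. For a policy, define:

- $z_i$, its probability of completing chain $i$ when started there;
- $\ell_i$, its excess loss in chain $i$, as in Step 1;
- $b_{ij}$, its conditional probability of choosing triple $j$ on completion;
- $(1+h_j)/2$, its probability of the free action at $j$.

Put $y_j=\sum_{i\in j}z_ib_{ij}\le3$. The expert never completes a chain, so

$$N_0\mathcal L_0=K+\sum_i\ell_i+\sum_j\Big[-\lambda(1+y_j)h_j-\frac\alpha2\log(1-h_j^2)\Big]. \tag{14}$$

Here $K$ is $N$ times the loss of $\bar\pi$ in one chain, plus $|\mathcal T|(\lambda+\alpha\log2)$.

Since $-\log(1-h^2)\ge h^2$, each bracket is at least $-\omega(1+y_j)^2$. For $h_j=\lambda(1+y_j)/\alpha$, we have $h_j^2\le32\omega/\alpha\le1/2$ and $-\log(1-h_j^2)\le h_j^2+h_j^4$. With this choice, the bracket exceeds its lower bound by at most $512\omega^2/a$.

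*Step 3 (the gap).* Put $W=\sum_j(1+y_j)^2$ and $W_0=|\mathcal T|+2N\bar z+3N\bar z^2$.

In the Yes case, use $\bar\pi$ in each chain, send each element to its triple in the partition, and choose $h_j$ as above. Then $W=W_0$, and

$$N_0\mathcal L_0\le K-\omega W_0+512BN\omega^2/a.$$

In the No case, suppose first that all $z_i=\bar z$. The function $W$ is convex in $(b_{ij})$, so it is maximised by assigning each element to one triple. For such an assignment, $\sum_jy_j^2/\bar z^2$ is the sum, over elements, of the number of elements assigned to the same triple. Triples receiving all three of their elements are disjoint. Hence this sum is at most $(3-\xi)N$, and $W\le W_0-\xi N\bar z^2$.

For general $z_i$, we have $0\le\partial W/\partial z_i\le8$. By (13), $\ell_i-8\omega|z_i-\bar z|\ge-64\omega^2/a$. Thus every policy satisfies

$$N_0\mathcal L_0\ge K-\omega W_0+\omega\xi N\bar z^2-64N\omega^2/a.$$

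By the choice of $\omega$, the two bounds on $\mathcal L_0$ differ by at least

$$\Gamma=\frac{\omega\xi\bar z^2}{4B}\ge c_1p^{8m},$$

where $c_1>0$ is an absolute constant.

*Step 4 (coverage).* In the Yes policy, mix each assignment with the uniform choice of triple, using weight $\Gamma/8$. This changes $\mathcal L_0$ by at most $\Gamma/8$. All its action probabilities are now at least a constant $\pi_{\min}>0$ depending only on $m$ and $p$.

Modify the expert so that, with probability $\delta$, it plays uniformly for the whole episode. The new objective satisfies $\mathcal L\ge(1-\delta)\mathcal L_0$ everywhere. At the Yes policy, it satisfies $\mathcal L\le\mathcal L_0+\delta\alpha H\log(1/\pi_{\min})$.

Both bounds on $\mathcal L_0$ in Step 3 are bounded in terms of $m$ and $p$. A small rational constant $\delta=\delta(m,p)$ therefore leaves a gap of at least $\Gamma/2$. Assumption 1 now holds with $1/\sigma=O(n)$, and the bounds $D\le1$ and $\Delta\le m$ remain valid. Approximating $\mathcal L^*$ within $\Gamma/5$ decides the matching instance.

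For (i), take $m=H-1$ and choose $p$ with $(1-p)^2\ge1-\varepsilon$. When $m=1$, every transition is deterministic. For (ii), take $p=1/2$ and $m=\lceil4\beta\rceil$. Then $\alpha\ge\beta\ge\beta D$, and $\Gamma/5\ge e^{-C\beta}$ for an absolute constant $C$. ∎

## Appendix G. Proof of Theorem 5

(i) Write $S(z)$ for the cumulative advantage of trajectories with last pair $z$. Apply (4) to the indicator of $z$. If $\|g\|_1\le\alpha\sigma/2$, then

$$\rho_\pi(z)\big(\alpha+S(z)\big)\ge\alpha\rho_{\rm e}(z)-\|g\|_1\ge\alpha\sigma/2.$$

Since $\rho_\pi(z)\le1$, implication (10) holds with $s=\alpha\sigma$. This was the only use of $\alpha>\Delta$ in proving Theorems 1(iii) and 2. At the minimiser, $S\ge-\alpha$, so (1) gives $J^*-J(\pi)\ge-\alpha$.

(ii) Take $f=\max\{-\alpha-S,0\}$ at the last step and $f=0$ elsewhere. Then $0\le Q_f\le H$ and $(\alpha+S)F\le0$. By (4), $\alpha\mathbb E_{\rm e}[F]\le H\|g\|_1$. Therefore

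$$J(\pi)-J(\pi')=-\mathbb E_{\pi'}[S]\le\alpha+\mathbb E_{\pi'}[F]\le\alpha+CH\|g\|_1/\alpha.$$

(iii) Every feasible history has positive expert probability, so (i) applies to the MDP of histories. Consider a history ending in $x$ with likelihood ratio $w$. The continuation contributes to $\mathcal L$ the expert's probability of that history, multiplied by $wJ_x+\alpha\mathcal R_x$. Here $J_x$ and $\mathcal R_x$ are the cost and cloning loss from $x$. By (i), with weight $\alpha/w$, this expression has a unique minimiser. The optimal continuation thus depends only on $(x,w)$.

Its value $\Psi(x,w)$ is zero after the last step and satisfies

$$\Psi(x,w)=\min_{p}\sum_u\Big\{wp(u)c(x,u)+\pi_{\rm e}(u|x)\Big[-\alpha\log p(u)+\sum_{x'}P(x'|x,u)\,\Psi\Big(x',\frac{wp(u)}{\pi_{\rm e}(u|x)}\Big)\Big]\Big\},$$

where $p$ ranges over positive action distributions. The optimal loss is $\sum_x\nu_0(x)\Psi(x,1)$, which is at most $1+\alpha H\log n$, as the uniform policy shows.

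To discretise, fix $\theta\in(0,1/2]$ and put $K=\lceil n/\theta\rceil$. Every $p$ can be rounded to a distribution $\tilde p\ge(1-\theta)p$ whose entries are positive multiples of $1/K$. Doing this at every history raises the loss by at most $H(1+2\alpha)\theta$.

Next, round $w$ up to an integer power of $1+\theta$ after each step. All terms are nonnegative, so this multiplies the evaluated loss of every policy by a factor between $1$ and $(1+\theta)^H$. The rounded weights lie in $[K^{-H},(2/\sigma)^H]$ and take $O(H\log(2K/\sigma)/\theta)$ values.

For each state and weight, the minimisation is separable over actions, with the single constraint $\sum_u\tilde p(u)=1$. Dynamic programming over the $K$ units of probability solves it in polynomial time. Choosing $1/\theta$ to be a sufficiently large polynomial in $H$, $1+\alpha$, $\log n$ and $1/\varepsilon$ gives an $\varepsilon$-minimiser. ∎
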